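\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\mathbf E}}
\newcommand{\Av}{{\bf Av}}
\newcommand{\1}{{\bf 1}}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\hp}{\hat\psi}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{pf}[1][Proof]{\medskip\noindent{\bf #1:}}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large\bf The capacity of the diluted symmetric perceptron\\[2mm] at large fixed connectivity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the symmetric Ising perceptron in which each pattern involves a fixed number $k$ of spins. The weights are independent, symmetric and bounded, with a bounded density. For every margin and every sufficiently large fixed $k$, we prove that the storage capacity converges and we identify its limit. It is the zero of the complexity predicted by one-step replica symmetry breaking, and it lies strictly below the replica symmetric value. The proof counts clusters of solutions conditionally on the whole weighted hypergraph, and controls both moments of this count by the cavity method.
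\end{abstract}

\section{Introduction}

The storage capacity of fully connected perceptrons with binary spins is now well understood. For half-space constraints with zero margin, the prediction of \cite{KM} has been confirmed in \cite{DS,Hu,Sh}. For the symmetric constraints introduced in \cite{APZ}, the capacity is determined in \cite{APZ,PX,ALS}. In both cases it is the load at which the replica symmetric entropy vanishes.

Much less is known when each output reads a bounded number of spins. M\'arquez-Carreras, Rovira and Tindel \cite{MRT} studied such a diluted perceptron, with a bounded potential, and obtained a replica symmetric formula at high temperature. The storage problem which motivates the model lies at the opposite end, at zero temperature and maximal load. This paper solves it for symmetric constraints and large connectivity.

The model is the following. Fix $\kappa>0$ and a symmetric random variable $g$ of variance one, bounded by a constant $b$ and having a bounded density. A pattern $a$ consists of $k$ distinct sites $i(a,1),\dots,i(a,k)$, chosen uniformly in $\{1,\dots,N\}$, and of $k$ independent copies $g_{a,j}$ of $g$. A configuration $\si\in\{-1,1\}^N$ satisfies $a$ if
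\begin{equation}\label{model}
\Big|\sum_{j\le k}g_{a,j}\,\si_{i(a,j)}\Big|\le\kappa\sqrt k .
\end{equation}
Given a sequence of independent patterns, let $M_N$ be the largest $M$ such that some configuration satisfies the first $M$ of them. In \cite{MRT} the number of inputs is binomial and the weights are Gaussian. Here that number is fixed, and Gaussian weights have to be truncated. Boundedness cannot be dropped: otherwise a single pattern is unsatisfiable with positive probability, and the capacity is zero.

To state the result, take weights $g_1,\dots,g_k$ and set, for $A\subset\{1,\dots,k\}$ and $\zeta\in\{-1,1\}^k$,
$$
\psi_A(\zeta)=\1\Big\{\Big|\sum_{j\notin A}g_j\zeta_j\Big|\le\kappa\sqrt k+\sum_{j\in A}|g_j|\Big\}.
$$
When $\kappa\sqrt k\ge b$, this indicates that the pattern can be satisfied by changing only the inputs in $A$. For $y\in[0,1]^k$, let $w(y)$ be the mean of $\psi_A(\zeta)$ at fixed weights, where $\zeta$ is uniform and each $j$ belongs to $A$ independently with probability $y_j$. Put
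$$
p=w(0,\dots,0),\qquad v=w(0,y_2,\dots,y_k),\qquad u=2v-w(1,y_2,\dots,y_k).
$$
Thus $v$ is the probability that a given value of the first input is allowed, and $u$ is the probability that both values are. Given a law $\mu$ on $[0,1]$, draw the $y_j$ independently from $\mu$. Let $(u_a,v_a)$ be independent copies of $(u,v)$, weights included, and let $d$ be an independent Poisson variable of mean $\al k$. Define
\begin{equation}\label{defT}
T_\al(\mu)=\mbox{ law of }\ \frac{\prod_{a\le d}u_a}{2\prod_{a\le d}v_a-\prod_{a\le d}u_a}.
\end{equation}
When $\mu$ is the fixed point $\mu_\al$ described below, set
\begin{equation}\label{defS}
\Sigma(\al)=\E\log\Big(2\prod_{a\le d}v_a-\prod_{a\le d}u_a\Big)-\al(k-1)\,\E\log w(y_1,\dots,y_k).
\end{equation}
These are the survey propagation equation and the one-step complexity of \cite{MPZ}, written for (\ref{model}). Finally, let $p_\infty$ be the standard Gaussian measure of $[-\kappa,\kappa]$, and
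$$
\al_\infty=\frac{\log2}{\log(1/p_\infty)},\qquad \al_{\rm RS}=\frac{\log 2}{\E\log(1/p)} .
$$
The first number is the capacity of the fully connected model. The second is the zero of the replica symmetric entropy of the diluted one.

\begin{theorem}\label{main}
For $\kappa$ and $g$ as above, there are $\delta,c>0$ and $k_0$ such that the following holds for every $k\ge k_0$, with $I=[\al_\infty-\delta,\al_\infty+\delta]$.
\begin{enumerate}
\item[(i)] For $\al\in I$, the map $T_\al$ has a unique fixed point $\mu_\al$ among the laws of mean at most $k^{-9}$. It is the limit of the iterates of the Dirac mass at $0$.
\item[(ii)] The function $\Sigma$ is continuous and strictly decreasing on $I$. It vanishes at an interior point $\al_*$, and $0<\al_{\rm RS}-\al_*\le e^{-c\sqrt k}$.
\item[(iii)] As $N\to\infty$, $M_N/N$ converges in probability to $\al_*$.
\end{enumerate}
\end{theorem}

The closest results are those of Ding, Sly and Sun, who established thresholds of this type for regular NAE-SAT \cite{DSS1} and for $k$-SAT \cite{DSS2}, with $k$ large. As in these papers and in \cite{CP}, we apply the second moment method to clusters of solutions. When the degrees fluctuate, as they do here, the order parameter is a probability law. The proof in \cite{DSS2} then conditions on neighborhoods of growing depth, and takes its upper bound from the interpolation method \cite{FL,PT}. That method, like the recent proofs of the M\'ezard--Parisi formula \cite{OA,Pa}, concerns interactions with a positivity property which we do not assume. As far as we know, Theorem \ref{main} is the first explicit determination of the capacity of an Ising perceptron at finite connectivity. It does not cover small $k$, weights $\pm1$, or half-space constraints.

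Our proof rests on two observations. First, one can condition on the whole weighted hypergraph and use only the randomness of the signs. Second, clusters can be defined metrically, so that a new pattern may shrink or destroy a cluster but cannot split it. The two conditional moments of the number of clusters then behave like partition functions at high temperature. They can be treated by adapting two tools of \cite[Chapter 7]{Ta} and \cite{MRT}: the decomposition of an antisymmetric function into one-site pieces, and a contraction in the transportation distance.

The paper is organized as follows.
\begin{itemize}
\item In Section \ref{sclu} we define the clusters, give their cavity formula, and show that the solutions outside clusters can be neglected.
\item In Section \ref{scor} we prove a decorrelation estimate of order $1/N$ for pairs of clusters. This is the main step.
\item In Section \ref{sfree} we identify the order parameter and show that the conditional mean number of clusters is $e^{N\Sigma(\al)+o(N)}$.
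\item In Section \ref{scap} we bound the conditional second moment and obtain the capacity.
\end{itemize}

\section{Clusters of solutions}\label{sclu}

The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\kappa$ and the law of $g$. The constants $K$ may also depend on $k$. We always take $k$ large, and then $N$ large. We set
$$
\ep=k^{-9},\qquad \eta=k^{-4}.
$$

We need one fact about the fully connected model. Let $Q(m)$ be the probability that two standard Gaussian variables with correlation $m$ both lie in $[-\kappa,\kappa]$. Set $\mathcal H(x)=-x\log x-(1-x)\log(1-x)$ and $\lambda=Q''(0)/p_\infty^2=2\kappa^2e^{-\kappa^2}/(\pi p_\infty^2)$. Then, for every $\kappa>0$,
\begin{equation}\label{dense}
\al_\infty\lambda<1,\qquad
\mathcal H\Big(\frac{1-m}2\Big)-\log2+\al_\infty\log\frac{Q(m)}{p_\infty^2}<0\quad(0<m<1).
\end{equation}
This is the second moment condition of \cite{APZ} at the critical load; its verification is in \cite{ALS,Al}. We fix $\delta<\al_\infty/4$ with $(\al_\infty+2\delta)\lambda<1$, and assume from now on that $\al\in I$.

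Until the last step of the paper we use a Poisson version of the model. The \emph{graph} $G$ is a family of independent patterns whose number is Poisson of mean $\al N$. Each pattern has $k$ \emph{positions}, carrying independent uniform sites (repetitions are allowed) and independent weights. We multiply the weights by further independent uniform signs $J_{a,j}$, which does not change their law. The symbol $\Av$ denotes the average over signs at fixed $G$, and ``mean number'' always refers to $\Av$. The mean number of solutions is
$$
Z(G)=2^N\prod_{a\in G}p_a .
$$

\begin{definition}
For $C\subset\{-1,1\}^N$, let $F(C)$ be the set of coordinates which are not constant on $C$, called \emph{free}. A \emph{cluster} is a nonempty set $C$ of solutions such that $|F(C)|\le\ep N$ and every other solution is at Hamming distance more than $\ep N$ from $C$.
\end{definition}

Distinct clusters are disjoint. A cluster $C$ contains every solution which agrees with it outside $F(C)$, and it is invariant under reversal of an isolated spin. If a family $H$ of patterns is added to $G$, we write $C\cap H$ for the set of elements of $C$ which satisfy $H$. This set is either empty or a cluster of $G+H$.

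Let $Y(G)$ be the mean number of clusters, and put $[f]_G=Y(G)^{-1}\Av\sum_Cf(C)$. Let $Y^+(G)$ be the sum of $Y(G)$ and the mean number of solutions lying in no cluster. Then
\begin{equation}\label{Yplus}
2^{-\ep N}Z\le Y^+\le Z,\qquad P(\mbox{there is a solution}\mid G)\le Y^+(G).
\end{equation}

We also need two copies of the system. Given $s\in[0,1]$, mark each pattern as \emph{shared} independently with probability $s$; the marks are part of $G$. The second copy has signs $J'$, equal to $J$ on shared patterns and independent of $J$ on the others. A pair $(C,C')$ of clusters of the two copies is \emph{orthogonal} if $|\si\cdot\si'|\le\eta N$ on $C\times C'$. Let $W(G)$ be the mean number of orthogonal pairs, and
$$
\langle f\rangle_G=W(G)^{-1}\Av\sum_{(C,C')\ {\rm orthogonal}}f(C,C').
$$
Averages and ratios with a zero denominator are set to zero. Let $B(G)$ be the mean number of pairs of solutions which satisfy $|\si\cdot\si'|\le\eta N$ but lie in no orthogonal pair of clusters.

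A set $U$ of sites is \emph{loose} for a solution $\si$ if every pattern with exactly one position in $U$ remains satisfied when that spin is reversed. The solution is \emph{regular} if it has no loose set with size in $(\ep N/2,3\ep N]$. We call $G$ \emph{good} if $Y\ge e^{-\ep N}Z$, the mean number of irregular solutions is at most $e^{-\ep N}Y$, $W>0$, and $B\le e^{-\ep N}W$.

\begin{theorem}\label{tgood}
Every regular solution lies in a cluster. Uniformly in $\al\in I$ and $s\in[0,1]$, the graph $G$ is good with probability at least $1-e^{-N/K}$.
\end{theorem}

The use of this theorem comes from the following cavity formula. We say that $(C,C')$ \emph{survives} $H$ if $C\cap H$ and $C'\cap H$ are nonempty, each copy using its own signs.

\begin{lemma}\label{lcav}
Let $\Av_H$ be the average over the signs of $H$. For every $G$,
\begin{equation}\label{cavlow}
W(G+H)\ge W(G)\,\langle\Av_H\1_{\rm survival}\rangle_G .
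\end{equation}
If $G$ is good and $|f|\le1$, then
$$
\Big|\frac{W(G+H)}{W(G)}\langle f\rangle_{G+H}-\big\langle\Av_H\1_{\rm survival}\,f(C\cap H,C'\cap H)\big\rangle_G\Big|\le e^{-\ep N}.
$$
The same holds for one copy, with $Y$ and $[\,\cdot\,]$. In that case, for $f=1$, one may replace $Y(G+H)$ by $Y^+(G+H)$.
\end{lemma}

\begin{pf}
Intersection with $H$ maps the surviving orthogonal pairs of $G$ injectively to orthogonal pairs of $G+H$. Take an orthogonal pair $(D,D')$ of $G+H$ and a point of $D\times D'$. If this point lies in an orthogonal pair $(C,C')$ of $G$, then $D=C\cap H$ and $D'=C'\cap H$, because clusters which meet are equal. Otherwise the point is counted by $B(G)$, and different pairs $(D,D')$ give different points. For one copy the argument is the same, the exceptional points being solutions in no cluster of $G$. These are irregular.
\end{pf}

We next collect some estimates for one pattern. Expand $\psi=\psi_\emptyset$ as $\sum_S\hp(S)\zeta_S$, where $\zeta_S=\prod_{j\in S}\zeta_j$. Only sets of even size occur. The probability that $\psi(\zeta)=\psi(\tau\zeta)=1$ is
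$$
q(\tau)=\sum_S\hp(S)^2\tau_S,\qquad\mbox{and we set}\quad L(\tau)=q(\tau)/p^2 .
$$
Let $r$ be the probability, given the weights and $\psi(\zeta)=1$, that reversing $\zeta_1$ violates the pattern. Viewing $q$ as a polynomial, put
$$
\Lambda(m)=\E L(m,\dots,m)\ge1,\qquad \nu(x)=1-\E\big[q(1-2x,\dots,1-2x)/p\big].
$$
For a pattern $a$ which is not shared, we use the convention $q_a=p_a^2$, $L_a=1$.

\begin{lemma}\label{lone}
\begin{enumerate}
\item[(a)] There is $c_0>0$, independent of $k$, such that $c_0\le q(\tau)\le p$ and $c_0\le p^2$, for all weights and all $\tau\in\{-1,1\}^k$.
\item[(b)] As $k\to\infty$, $p\to p_\infty$ in probability, and $\Lambda\to Q/p_\infty^2$ uniformly on $[0,1]$.
\item[(c)] We have $\E\hp(\{1,2\})^4+\E\sum_{|S|\ge4}\hp(S)^4\le Ck^{-4}$, and $k^2\E[\hp(\{1,2\})^2/p^2]\to\lambda$.
\item[(d)] We have $\nu(x)\ge c\min(\sqrt x,\sqrt k\,x)$ on $[0,1/4]$, and $\E r\ge c/\sqrt k$.
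\end{enumerate}
\end{lemma}

\begin{pf}
Let $X_\pm$ be the sum of $g_j\zeta_j$ over the $j$ with $\tau_j=\pm1$. Given the weights, $X_+$ and $X_-$ are independent. Each has modulus at most $\kappa\sqrt k/2$ with probability at least $c$: use Chebyshev's inequality if its variance is below $\kappa^2k/8$, and the Berry--Esseen theorem otherwise. This gives (a). Part (b) follows from the central limit theorem; the convergence is uniform because $\Lambda$ is monotone and $Q$ is continuous.

For (c), convolve $\1_{[-\kappa,\kappa]}$ with a centered Gaussian density of variance $k^{-10}$, and let $\tilde\psi$ be the resulting function of $k^{-1/2}\sum g_j\zeta_j$. This sum has a density bounded by $C\sqrt k$. Hence $\|\psi-\tilde\psi\|_{L^1(\zeta)}$, which is at most one and bounds the change in every Fourier coefficient, has expectation $O(k^{-4})$. The coefficient of $\tilde\psi$ at $S$ is
$$
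\int\frac{\sin\kappa t}{\pi t}\,e^{-t^2k^{-10}/2}\prod_{j\in S}i\sin\frac{tg_j}{\sqrt k}\prod_{j\notin S}\cos\frac{tg_j}{\sqrt k}\,dt .
$$
Let $\xi(x)=\max(|\sin x|,|\cos x|)\ge 2^{-1/2}$. For $n\in\{2,4\}$ and $|S|\ge n$, the product has modulus at most $C|t|^nk^{-n/2}\prod_j\xi(tg_j/\sqrt k)$. Moreover $\E\xi(xg)\le e^{-c\min(x^2,1)}$. This follows from Taylor's formula near zero, from continuity on compact sets, and from the Riemann--Lebesgue lemma at infinity. By Minkowski's inequality, the maximum modulus of the coefficients of $\tilde\psi$ with $|S|\ge n$ is therefore $O(k^{-n/2})$ in $L^4$. Since $\sum_{|S|\ge4}\hp(S)^4\le\max_{|S|\ge4}\hp(S)^2$, the first claim follows. The same domination and the law of large numbers give, in $L^2$,
$$
k\hp(\{1,2\})\longrightarrow-g_1g_2\int\frac{t\sin\kappa t}{\pi}e^{-t^2/2}dt=-g_1g_2\sqrt{2/\pi}\,\kappa e^{-\kappa^2/2}.
$$
This proves the second claim.

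For (d), let $1/k\le x\le1/4$, and let each $\tau_j$ equal $-1$ independently with probability $x$. Averaging also over the weights,
$$
\nu(x)\ge P\big(|X_++X_-|\le\kappa\sqrt k<|X_+-X_-|\big).
$$
With probability at least $c$, the number of minus signs lies in $[xk/2,3k/4]$ and $c\sqrt{xk}\le|X_-|\le C\sqrt k$. The event then holds whenever $X_+$ falls in a certain interval of length $2\min(|X_-|,\kappa\sqrt k)$, contained in $[-C\sqrt k,C\sqrt k]$. By the local limit theorem for nonlattice sums \cite{St}, this has probability at least $c\sqrt x$. Finally, $\nu$ is concave on $[0,1/2]$, with $\nu(0)=0$ and $\nu'(0)=k\E r$. The remaining claims follow from the case $x=1/k$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{tgood}]
Unions of loose sets are loose, and the set where another solution differs from $\si$ is loose. If $\si$ is regular, the union $U_\si$ of its loose sets of size at most $\ep N/2$ has size at most $\ep N/2$, as one sees by adding them one at a time. Any solution either agrees with $\si$ outside $U_\si$, or is at distance more than $3\ep N$ from $\si$. The solutions of the first kind thus form a cluster.

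For the second assertion we condition on the number $M$ of patterns. We may assume that $|M/N-\al|\le\delta$.

\smallskip\noindent{\it Step 1.} We use a planted first moment bound, of the kind used for freezing in \cite{PX,ALS}. For fixed $\si$ and $|U|=xN\le3\ep N$,
$$
\E\frac{\Av\1\{\si\mbox{ is a solution, $U$ is loose}\}}{\prod_ap_a}=\big(1-kx(1-x)^{k-1}\E r\big)^M\le e^{-c\sqrt k\,xN}.
$$
There are at most $e^{xN\log(e/x)}$ such sets. Hence, for some $c_1>0$ and all $x\ge e^{-c_1\sqrt k}$,
\begin{equation}\label{loose}
\E\frac{\Av\#\{\mbox{solutions with a loose set of size in }[xN,3\ep N]\}}{Z}\le Ne^{-c\sqrt k\,xN}.
\end{equation}
By Markov's inequality, the mean number of irregular solutions is at most $e^{-5\ep N}Z$, outside an event of exponentially small probability. Clusters have at most $2^{\ep N}$ elements, so the first two conditions for goodness follow.

\smallskip\noindent{\it Step 2.} For a pair of configurations write $\tau=(\si_i\si_i')_{i\le N}$, and call its mean $m$ the overlap. Let $Z_m$ be the mean number of pairs of solutions with overlap $m$. By Lemma \ref{lone}, $\Lambda(m)\le1+(\lambda/2+o_k(1))m^2+Cm^4$. Our choice of $\delta$ thus gives $m_0>0$, independent of $k$, such that
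\begin{equation}\label{pairs}
\E\frac{Z_m}{Z^2}\le2^{-N}\binom N{N(1-m)/2}\Lambda(m)^M\le e^{-cm^2N}\qquad(|m|\le m_0).
\end{equation}
The first inequality holds for every $m$.

Suppose now that $|m|\le\eta$, and require also that a given set $U$, of size $xN\in(\ep N/2,3\ep N]$, be loose for $\si$. Consider a pattern with exactly one position in $U$. The values of $\tau$ at its other positions are uniform up to $O(k^{-3})$ in total variation. If they are exactly uniform, then $\si'$ satisfies the pattern with probability $p$ whatever $J$ is, because $\psi$ is even. The requirement therefore lowers the expected factor of each pattern by at least
$$
kx(1-x)^{k-1}(\E r-Ck^{-3})\ge c\sqrt k\,\ep .
$$
There are at most $e^{C\ep N\log k}$ choices of $U$, and $\eta^2=k\ep$. We conclude that, outside an event of exponentially small probability, the following pairs have mean number at most $e^{-5\ep N}Z^2$: those with $|m|\le\eta$ for which either $|m|>\eta/2$ or one of the two solutions is irregular. Every other pair with $|m|\le\eta$ lies in an orthogonal pair of clusters, since $4\ep\le\eta/2$.

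\smallskip\noindent{\it Step 3.} Let $V$ be the average of $\prod_aL_a(\tau)$ over the $\tau$ with $\sum_i\tau_i\in\{0,1\}$. Then $\E V\ge1$. For two such vectors with overlap $R$, Lemma \ref{lone}(c) gives
$$
\E L_a(\tau)L_a(\tau')\le1+Ck^{-2}R^2+K/N .
$$
These vectors form a fraction at least $1/(N+1)$ of the cube, and $e^{NR^2/4}$ has mean at most $\sqrt2$ for uniform vectors. So $\E V^2\le KN^2$, and $P(V\ge1/2)\ge1/(KN^2)$. Replacing one pattern changes $\log V$ by at most $C$. The bounded differences inequality then yields $P(\log V<-\ep N/2)\le e^{-N/K}$.

Outside this event, $\sum_{|m|\le\eta/2}Z_m\ge e^{-\ep N}Z^2$. With Step 2, we get
$$
W\ge4^{-\ep N}(e^{-\ep N}-e^{-5\ep N})Z^2\ge e^{-3\ep N}Z^2,\qquad B\le e^{-5\ep N}Z^2 ,
$$
which ends the proof.
\end{pf}

Deleting the patterns which meet $n$ given sites has the same effect, in law, as conditioning $G$ on an event of probability at least $e^{-\al kn}$. Theorem \ref{tgood} therefore remains true after such a deletion, uniformly in $n\le2\log^2N$.

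\section{Spin correlations}\label{scor}

Given $(C,C')$, we assign to each site a \emph{state} $\om_i\in\Omega=\{1,-1,*_1,*_2,*_{12}\}$. The last three values mean that $i$ is free in $C$ only, in $C'$ only, or in both. Otherwise $i$ is \emph{frozen}, and $\om_i=\si_i\si_i'$ for $(\si,\si')\in C\times C'$. Set
$$
\chi_1=\1_{\{1\}}-\1_{\{-1\}},\qquad\chi_2=\1_{\{*_1\}}-\1_{\{*_2\}}.
$$
This section is devoted to the following estimate.

\begin{theorem}\label{tcor}
Assume that $\chi=\chi_1$ and $s\in[0,1]$, or that $\chi=\chi_2$ and $s=0$. Let $z_0,\dots,z_n$ be independent uniform sites, independent of $G$, and let $f:\Omega^n\to[-1,1]$. Then
$$
\E\big|\langle\chi(\om_{z_0})f(\om_{z_1},\dots,\om_{z_n})\rangle_G\big|\le\frac KN,
$$
where $K$ may depend on $n$, but not on $s$ or $f$.
\end{theorem}

We first show that the free sites form small groups. Join two sites of $F=F(C)\cup F(C')$ if they occur in a common pattern. Call two sites \emph{linked} if they are equal or lie in the same connected component of $F$, and let $\Gamma$ be the number of ordered linked pairs. No pattern involves two components. Hence each of $C$ and $C'$ is the product of its projections on the classes of linked sites.

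\begin{lemma}\label{llink}
We have $\E\langle\Gamma\rangle_G\le KN$. This remains true after deleting the patterns which meet at most $2\log^2N$ given sites.
\end{lemma}

\begin{pf}
Let $X_\ell$ count the sequences $i_0,a_1,i_1,\dots,a_\ell,i_\ell$ of distinct sites of $F$ and distinct patterns, with $i_{t-1},i_t\in a_t$. By the Mecke formula \cite{LP}, $\E\langle X_\ell\rangle$ is computed by adding a family $H=(a_1,\dots,a_\ell)$ to $G$ and integrating over $H$. We have $W(G+H)\ge c_0^\ell W(G)$ by (\ref{cavlow}), and intersection with $H$ can only decrease $F$. Lemma \ref{lcav} and Theorem \ref{tgood} give
$$
\E\langle X_\ell\rangle\le\Big(\frac{\al N}{c_0}\Big)^\ell\Big[(2\ep N)^{\ell+1}\Big(\frac{k^2}{N^2}\Big)^\ell+k^{2\ell}e^{-N/K}\Big]\le N2^{-\ell}
$$
for $\ell\le\ell_0=\lceil\log^2N\rceil$. It remains to note that $\Gamma\le N+\sum_{1\le\ell<\ell_0}X_\ell+N^2X_{\ell_0}$. Deleting patterns only lowers the intensity in the Mecke formula.
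\end{pf}

A \emph{star} at $i$ is a family $H$ of patterns, each containing $i$ exactly once. Its other positions are the \emph{leaves}. Suppose that $i$ is isolated, that we add a star at $i$, and that its leaves are pairwise unlinked. For $x=\pm1$, let $e(x)$ indicate that $C\cap H$ contains a configuration with $\si_i=x$, and define $e'(x)$ likewise. By the product structure, $e(x)=\prod_{a\in H}e_a(x)$, where $e_a(x)$ indicates that $a$ can be satisfied with $\si_i=x$ and with values allowed by $C$ at each leaf.

Changing the signs at the leaves shows that the law of $(e_a,e_a')$ depends on $(C,C')$ only through the states of the leaves. Write
$$
\Av\,e_a(x)e_a'(x')=q_a(xx',\om).
$$
When all the leaves of $a$ are frozen, this is the function $q_a$ of Section \ref{sclu}, the center being counted as the first position. As $\psi$ is even, $q_a(x,\om)$ is unchanged if $x$ and all the frozen states are reversed.

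Let $\phi(\om)=\Av_H\1_{\rm survival}\,\chi(\om_i)$, where $\om_i$ is the new state of $i$. For $\chi_1$ and $\chi_2$ respectively,
\begin{align}
\phi&=\Av\,(e(1)-e(-1))(e'(1)-e'(-1))=2\prod_aq_a(1,\om)-2\prod_aq_a(-1,\om),\label{phi1}\\
\phi&=\Av\,\big(e(1)e(-1)\max e'-e'(1)e'(-1)\max e\big).\label{phi2}
\end{align}
We regard these as functions of the leaf states, and we now write them in the form
\begin{equation}\label{decomp}
\phi(\om)=\sum_{j\ {\rm leaf}}\chi(\om_j)h_j(\om),\qquad h_j\mbox{ independent of }\om_j .
\end{equation}

Suppose that a function $\Delta$ changes sign when the two states in the support of $\chi$ are exchanged at all leaves. Fix the leaves whose states are outside this support, together with their states. Then $\Delta$ is a multilinear polynomial without constant term in the remaining variables $x_j=\chi(\om_j)$. Therefore
$$
\Delta=\sum_jx_j\Delta_j,\qquad\Delta_j=\int_0^1\partial_j\Delta(tx)\,dt ,
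$$
and $|\Delta_j|$ is at most the maximum of $|\Delta|$ over these variables. We define $\Delta_j$ for every value of $\om_j$ by placing $\om_j$ in the support of $\chi$.

For $\chi_1$, apply this to $\Delta_a=q_a(1,\cdot)-q_a(-1,\cdot)$, and telescope (\ref{phi1}) over the patterns. This gives (\ref{decomp}), where for a leaf $j$ of $a$,
$$
|h_j|\le\bar h_j:=2\bar\Delta_{a,j}\prod_{a'\ne a}\bar q_{a'}.
$$
Here $\bar\Delta_{a,j}=|\Delta_{a,j}|$ if the other leaves of $a$ are frozen, and $\bar q_{a'}=\max_xq_{a'}(x,\om)$ if the leaves of $a'$ are frozen. In all other cases these factors are set to $1$.

For $\chi_2$ and $s=0$, apply the construction directly to (\ref{phi2}), which changes sign when the copies are exchanged. Using $\max e\le e(1)+e(-1)$, we get (\ref{decomp}) with
$$
|h_j|\le\bar h_j:=2\prod_{a'\ne a}\bar u_{a'},
$$
where $\bar u_{a'}=p_{a'}^2(1-r_{a'})$ if the leaves of $a'$ are frozen, and $\bar u_{a'}=1$ otherwise. In both cases $\bar h_j\le2$, and $\bar h_j$ cannot increase when $C$ and $C'$ shrink.

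We also need a lower bound on the probability of survival. Freeze the leaves in states $\tau$, and distinguish a leaf $j$ of a pattern $a$. Let $P_0(\tau)=\Av\max e\max e'$, computed for the star $H\setminus\{a\}$. Let $\underline q_a(\tau)$ be the minimum of $q_a$ over the values at the center and at $j$. Put
$$
D_j(\tau)=\underline q_a(\tau)P_0(\tau)\ge c_0^{|H|}.
$$

\begin{lemma}\label{lstar}
Let a star consist of a random pattern $a$ with a distinguished leaf $j$, and of a Poisson number of other random patterns, with mean in $[\al k/2,\al k]$. Let the leaves other than $j$ carry i.i.d.\ pairs $(\om,\tau)$, independent of the weights and marks. Assume that each of the two marginals is within $2\eta$, in total variation, of the uniform law on $\{-1,1\}$. Then, in both cases of Theorem \ref{tcor},
$$
\al k^2\,\E\frac{\bar h_j(\om)}{D_j(\tau)}\le\theta,
$$
where $\theta\in(0,1)$ does not depend on $k$.
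\end{lemma}

\begin{pf}
Within one pattern, replacing either $\om$ or $\tau$ by uniform signs costs $O(k^{-3})$ in total variation. Products below run over $a'\ne a$, and $\Pi=\prod p_{a'}^2$. We use repeatedly that a product of a Poisson number, of mean $\rho$, of independent copies of $X$ has expectation $e^{\rho(\E X-1)}$.

For $\chi_2$ we have $D_j\ge c_0\Pi$ and $\E[\bar u/p^2]\le1-c/\sqrt k$. The left-hand side is thus at most $Ck^2e^{-c\sqrt k}$.

Consider now $\chi_1$. For uniform signs, Lemma \ref{lone}(c) gives $\E L=1$ and $\E(L-1)^2=O(k^{-2})$, even if one argument is prescribed. It also shows that reversing one argument changes $L$ by $O(k^{-3/2})$ in $L^2$. Since $L$ is bounded above and below, $\E L^n=1+O(k^{-2})$ for $n\in\{-4,1,2\}$, and $\E(\bar q/p^2)^2=1+O(k^{-3/2})$. Consequently
\begin{equation}\label{num}
\Big\|\Pi^{-1}\prod\bar q_{a'}\Big\|_2\to1\qquad(k\to\infty).
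\end{equation}
Likewise the products $\Pi_\pm=\prod q_{a'}(\pm1,\tau)$ satisfy $\Pi_\pm/\Pi\to1$ in probability, and $\Pi/\Pi_+$ is bounded in $L^4$.

Write $\max e=e(1)+e(-1)-e(1)e(-1)$, and similarly for $e'$. This gives
$$
P_0\ge2\Pi_++2\Pi_--\sum_{x=\pm1}\Av\big(e(1)e(-1)e'(x)+e'(1)e'(-1)e(x)\big).
$$
Each of the four subtracted terms is a product over patterns. After division by $p^2$, each factor has expectation $1-\E r+O(k^{-3})$, as in Step 2 above. These terms are therefore $o(\Pi)$ in probability, and $P_0/\Pi\ge4-o(1)$ in probability. As $P_0\ge\Pi_+$, uniform integrability yields
\begin{equation}\label{den}
\limsup_{k\to\infty}\|\Pi/P_0\|_2\le1/4 .
\end{equation}

It remains to treat $a$. If it is not shared, $\Delta_a=0$. Otherwise, number its center $1$ and the leaf $j$ as $2$. With frozen leaves,
$$
\Delta_{a,j}=2\sum_{S\supset\{1,2\}}\frac{\hp(S)^2}{|S|-1}\,\om_{S\setminus\{1,2\}} .
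$$
For uniform signs, by exchangeability of the weights, the terms with $|S|\ge4$ have mean square
$$
4\,\E\sum_{|S|\ge4}\frac{|S|(|S|-1)}{k(k-1)}\frac{\hp(S)^4}{(|S|-1)^2}=O(k^{-6}).
$$
Thus $\bar\Delta_{a,j}\le2\hp(\{1,2\})^2$, up to an error $O(k^{-3})$ in $L^1$. Also $\underline q_a\ge c_0$, $\underline q_a/p_a^2\to1$ in probability, and $k^2\hp(\{1,2\})^2$ is bounded in $L^2$. Hence
$$
\limsup_{k\to\infty}k^2\,\E[\bar\Delta_{a,j}/\underline q_a]\le2\lambda .
$$
The pattern $a$ is independent of the others. By (\ref{num}), (\ref{den}) and the Cauchy--Schwarz inequality, the quantity to be estimated is at most $\al\cdot2\cdot2\lambda\cdot\frac14+o_k(1)=\al\lambda+o_k(1)$. All the estimates are uniform in the data, and $\al\lambda\le(\al_\infty+\delta)\lambda<1$.
\end{pf}

We can now iterate (\ref{decomp}) along paths of the graph.

\begin{pf}[Proof of Theorem \ref{tcor}]
Condition on $z_0$. A \emph{path} of length $\ell\le\ell_0=\lceil\log^2N\rceil$ is a sequence $\pi=(i_0,\dots,i_\ell)$ of distinct sites with $i_0=z_0$. Put $G_0=G$, let $H_t$ be the family of patterns of $G_t$ containing $i_t$, and put $G_{t+1}=G_t\setminus H_t$. For a fixed path, $H_0,\dots,H_\ell$ and $G_{\ell+1}$ are independent.

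The path is \emph{admissible} if $z_1,\dots,z_n$ avoid it and if, for each $t<\ell$, the following event $\mathcal A_t$ occurs: $H_t$ is a star at $i_t$ with exactly one leaf on $\pi$, and this leaf is at $i_{t+1}$. Write $h^t,\bar h^t,D^t$ for the functions attached to this star and this leaf. The other leaves of these stars, together with $z_1,\dots,z_n$, are the \emph{side positions}. For an admissible path set
$$
A(\pi)=\frac{W(G_\ell)}{W(G)}\Big\langle\chi(\om_{i_\ell})\,f\prod_{t<\ell}h^t\Big\rangle_{G_\ell}.
$$
All sums below are over admissible paths. The path $(z_0)$ is admissible except with probability at most $n/N$, and $A((z_0))$ is the quantity to be bounded.

\smallskip\noindent{\it Step 1: the weight of a path.} In each orthogonal pair of $G_\ell$, choose a representative $(\si,\si')$ and set $\tau=\si\si'$. The sites $i_0,\dots,i_{\ell-1}$ are isolated in $G_\ell$, so their spins can be chosen freely. Keep all other spins equal to those of the representative. Independently for each $t$, with the probability $P_0$ attached to $H_t$, the two spins at $i_t$ can be chosen to satisfy the patterns of $H_t$ which avoid $i_{t+1}$. Given these choices, the remaining pattern of each $H_t$ is satisfied in both copies with probability at least its $\underline q$. By (\ref{cavlow}) and Jensen's inequality,
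\begin{equation}\label{ratio}
\frac{W(G_\ell)}{W(G)}\le\Big\langle\prod_{t<\ell}\frac1{D^t(\tau)}\Big\rangle_{G_\ell},\qquad
\frac{W(G_{\ell+1})}{W(G)}\le c_0^{-|H_\ell|}\Big\langle\prod_{t<\ell}\frac1{D^t(\tau)}\Big\rangle_{G_{\ell+1}}.
\end{equation}
For the second inequality we also ask the representative to satisfy $H_\ell$.

Thus $|A(\pi)|$ is at most the average of $\prod_t\bar h^t(\om)/D^t(\tau)$, where $\om$ and $\tau$ come from two independent samples of $\langle\cdot\rangle_{G_\ell}$. Condition on $G_\ell$ and on these samples. The $H_t$ are still independent Poisson families. The patterns containing both $i_t$ and $i_{t+1}$ have total intensity at most $\al k^2/N$, and the side positions carry independent uniform sites off the path. Both samples are orthogonal pairs with at most $2\ep N$ sites which are not frozen. Lemma \ref{lstar} therefore applies, and gives
\begin{equation}\label{factor}
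\E_{H_t}\big[\1_{\mathcal A_t}\bar h^t(\om)/D^t(\tau)\big]\le\theta/N .
\end{equation}
The same holds for samples from $G_{\ell+1}$. There are at most $N^\ell$ paths of length $\ell$, so
\begin{equation}\label{rest}
\E\sum_{\pi\ {\rm of\ length}\ \ell}|A(\pi)|\le\theta^\ell .
\end{equation}

\smallskip\noindent{\it Step 2: extending a path.} Let $\mathcal E(\pi)=|A(\pi)-\sum_{\pi'}A(\pi')|$, where $\pi'$ runs over the admissible extensions of $\pi$ by one site. We apply Lemma \ref{lcav} to $G_\ell=G_{\ell+1}+H_\ell$. Given a pair of clusters of $G_{\ell+1}$, say that a \emph{collision} occurs if $H_\ell$ is not a star, or if one of its leaves is linked to another of its leaves or to a side position of $\pi$.

Without a collision, adding $H_\ell$ does not change the states at the side positions of a surviving pair. Moreover (\ref{decomp}) applies, and every leaf gives an admissible extension. The integrands of $A(\pi)$ and of $\sum_{\pi'}A(\pi')$ then agree. With a collision, we bound both integrands by means of the $\bar h^t$, which cannot increase when $H_\ell$ is added. This gives
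\begin{multline*}
\mathcal E(\pi)\le(1+2k|H_\ell|)\Big[\frac{W(G_{\ell+1})}{W(G)}\Big\langle\1_{\rm collision}\prod_{t<\ell}\bar h^t\Big\rangle_{G_{\ell+1}}\\
+2^\ell c_0^{-|G\setminus G_{\ell+1}|}\big(e^{-\ep N}+\1\{G_{\ell+1}\mbox{ is not good}\}\big)\Big].
\end{multline*}
After taking expectations and summing over paths, the second term contributes at most $K^{\ell+1}e^{-N/K}$.

For the first term, use (\ref{ratio}), condition as in Step 1, and take a union bound over the causes of a collision. A repetition of $i_\ell$ in a pattern contributes a factor $K/N$. A link between two specified positions contributes a factor at most $2\Gamma/N^2$. Such a link involves $H_\ell$ and at most one earlier star $H_t$. For that star use $\bar h^t/D^t\le2c_0^{-|H_t|}$ and
$$
\E\big[\1_{\mathcal A_t}\,k|H_t|\,c_0^{-|H_t|}\big]\le K/N .
$$
For the other earlier stars use (\ref{factor}). The factors involving $|H_\ell|$ have expectation at most $K$. By Lemma \ref{llink},
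$$
\E\sum_{\pi\ {\rm of\ length}\ \ell}\mathcal E(\pi)\le\frac{K(\ell+1)\theta^{\ell}}N+K^{\ell+1}e^{-N/K}.
$$
Sum this over $\ell<\ell_0$, and use (\ref{rest}) at $\ell=\ell_0$. We obtain $\E|A((z_0))|\le K/N$.
\end{pf}

\section{Study of the free spins}\label{sfree}

By symmetry the magnetizations vanish. The order parameter is instead the empirical law
$$
\mu(G)=\frac1N\sum_{i\le N}\delta_{y_i(G)},\qquad y_i(G)=\big[\1\{i\in F(C)\}\big]_G .
$$
It belongs to the set ${\bf P}$ of laws on $[0,1]$ with mean at most $\ep$. This set is complete for the transportation distance ${\rm d}(\mu,\mu')=\inf\E|y-y'|$, where the infimum is over couplings.

\begin{theorem}\label{tfirst}
For $\al\in I$, the map $T_\al$ has a unique fixed point $\mu_\al$ in ${\bf P}$. As $N\to\infty$, in probability,
$$
\mu(G)\to\mu_\al,\qquad\frac1N\log Y(G)\to\Sigma(\al),\qquad\frac1N\log Y^+(G)\to\Sigma(\al).
$$
\end{theorem}

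The first lemma also proves Theorem \ref{main}(i).

\begin{lemma}\label{lcontr}
The map $T_\al$ sends ${\bf P}$ into itself, and ${\rm d}(T_\al\mu,T_\al\mu')\le\frac12{\rm d}(\mu,\mu')$ on ${\bf P}$.
\end{lemma}

\begin{pf}
Since $v\ge p\ge c_0$, the ratio $u/v\in[0,1]$ is $C$-Lipschitz in each $y_j$. It equals $1-r$ at $y=0$. For $\mu\in{\bf P}$ we thus have $\E[u/v]\le1-\E r+Ck\ep\le1-c/\sqrt k$. The variable in (\ref{defT}) is $X/(2-X)$ with $X=\prod_au_a/v_a$. Its mean is at most $\E X\le e^{-c\sqrt k}\le\ep$. The function $X/(2-X)$ is $2$-Lipschitz on $[0,1]$. Coupling the inputs optimally and telescoping the product, we get
$$
{\rm d}(T_\al\mu,T_\al\mu')\le Ck\,\E\big[d(1-c/\sqrt k)^{d-1}\big]\,{\rm d}(\mu,\mu')\le Ck^2e^{-c\sqrt k}\,{\rm d}(\mu,\mu').
$$
\end{pf}

For fixed $n$, let $G^{(n)}$ be obtained from $G$ by deleting the patterns which meet $\{1,\dots,n\}$. For a single cluster, links are defined with $F(C)$ alone.

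\begin{lemma}\label{lprod}
Choose a fixed number of independent uniform sites $z_j$. Under $[\,\cdot\,]_G$, the probability that two of them are linked tends to zero in expectation. So does the total variation distance between the law of $(\1\{z_j\in F(C)\})_j$ and the product of the Bernoulli laws of parameters $y_{z_j}(G)$. The same holds for $G^{(n)}$.
\end{lemma}

\begin{pf}
Reversing all the signs $J$ at one site reverses that spin in every cluster. Hence, under $[\,\cdot\,]_G$ and given $F(C)$, the values of $C$ outside $F(C)$ are independent and uniform. Two independent clusters are therefore orthogonal except with probability $e^{-N/K}$. So for $s=0$, the measure $\langle\cdot\rangle_G$ is within $e^{-N/K}$ of $[\,\cdot\,]_G^{\otimes2}$.

The first claim now follows from Lemma \ref{llink}. Let $f_j=\1\{z_j\in F(C)\}$. Theorem \ref{tcor} with $\chi_2$ gives
$$
\E\big|[f_0f_1\cdots f_m]_G-[f_0]_G[f_1\cdots f_m]_G\big|\le K/N,
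$$
and the second claim follows by induction. Finally, $G^{(n)}$ has the law of $G$ conditioned on an event whose probability is bounded below.
\end{pf}

\begin{pf}[Proof of Theorem \ref{tfirst}]
We write $o_P(1)$ for terms tending to zero in probability as $N\to\infty$.

\smallskip\noindent{\it Step 1.} Up to a vanishing error in total variation, $G$ is obtained from $G^{(n)}$ by adding $n$ independent stars, with Poisson$(\al k)$ sizes and uniform leaves. Suppose that the leaves of a star are unlinked, and free independently with probabilities $y_j$. Then a cluster survives this star with probability $2\prod v_a-\prod u_a\ge c_0^d$. It survives with a free center with probability $\prod u_a$.

By Lemmas \ref{lcav} and \ref{lprod}, the variables $y_1(G),\dots,y_n(G)$ are therefore within $o_P(1)$ of variables which, given $G^{(n)}$, are independent with law $T_\al\mu(G^{(n)})$. The same lemmas, applied with one more uniform site $z$, give $y_z(G)=y_z(G^{(n)})+o_P(1)$. Hence ${\rm d}(\mu(G),\mu(G^{(n)}))=o_P(1)$.

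By exchangeability, the empirical law of $y_1(G),\dots,y_n(G)$ is at expected distance $O(n^{-1/2})$ from $\mu(G)$. It follows that
$$
\limsup_{N\to\infty}\E\,{\rm d}\big(\mu(G),T_\al\mu(G)\big)\le Cn^{-1/2}.
$$
Since $n$ is arbitrary, Lemma \ref{lcontr} gives $\mu(G)\to\mu_\al$.

\smallskip\noindent{\it Step 2.} We use the scheme of \cite{ASS}. Let $\Phi_N=\E\log Y^+(G)$. Restoring the star at site $1$ gives
\begin{equation}\label{ass1}
\E\log\frac{Y^+(G)}{Y^+(G^{(1)})}\to\E\log\Big(2\prod_{a\le d}v_a-\prod_{a\le d}u_a\Big).
\end{equation}
To justify taking expectations, note that adding $H$ to a good graph changes $\log Y^+$ by at most $C(1+|H|)$. For any graph the change is at most $C(N+|H|)$, by (\ref{Yplus}), and graphs which are not good are exponentially rare.

The expected number of patterns of $G^{(1)}$ is $\al N(1-1/N)^k=\al(N-1)-\al(k-1)+o(1)$. Add a Poisson number, of mean $\al(k-1)+o(1)$, of patterns avoiding site $1$, so as to obtain the graph $G^\flat$ of the model on $N-1$ sites. As before,
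\begin{equation}\label{ass2}
\E\log\frac{Y^+(G^\flat)}{Y^+(G^{(1)})}\to\al(k-1)\,\E\log w .
\end{equation}
Here $G^\flat$ is still viewed on $N$ sites, one of which is isolated. In the system with $N-1$ sites, the cluster of a regular solution has at most $\ep(N-1)/2$ free sites, and is at distance more than $2\ep(N-1)$ from the other solutions. Its product with $\{-1,1\}$ is thus a cluster on $N$ sites. The two versions of $Y^+(G^\flat)$ therefore differ by at most twice the mean number of irregular solutions. By Theorem \ref{tgood}, their logarithms have the same expectation up to $o(1)$.

Subtracting (\ref{ass2}) from (\ref{ass1}) gives $\Phi_N-\Phi_{N-1}\to\Sigma(\al)$. Hence $\Phi_N/N\to\Sigma(\al)$.

\smallskip\noindent{\it Step 3.} If $a$ is an independent pattern, the Poincar\'e inequality for Poisson processes \cite{LP} gives
$$
{\rm Var}\log Y^+(G)\le\al N\,\E\Big(\log\frac{Y^+(G+a)}{Y^+(G)}\Big)^2\le KN .
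$$
This proves the convergence for $Y^+$. On good graphs $Y\le Y^+\le2Y$, which gives it for $Y$.
\end{pf}

\begin{corollary}
Assertion (ii) of Theorem \ref{main} holds.
\end{corollary}

\begin{pf}
The derivative of $\Phi_N/N$ in $\al$ is $\E\log(Y^+(G+a)/Y^+(G))$. It is bounded on $I$ and converges to $\E\log w$. Moreover
$$
\log c_0\le\E\log w\le\log(\E p+k\ep)\le-c .
$$
Thus $\Sigma$ is Lipschitz and strictly decreasing.

There are $(e^{-\al k}+o_P(1))N$ isolated sites, and their spins can be reversed independently within every cluster. On the other hand, by (\ref{loose}), with probability tending to one at least half of $Z$ comes from clusters with at most $e^{-c_1\sqrt k}N$ free sites. Comparing $Y$ with $Z$, we obtain
$$
e^{-\al k}\log2\le\log2+\al\,\E\log p-\Sigma(\al)\le e^{-c_1\sqrt k}\log2 .
$$
The conclusion follows, since $\E\log p\to\log p_\infty$ and $\al_{\rm RS}\to\al_\infty$ as $k\to\infty$.
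\end{pf}

\section{Capacity formula}\label{scap}

By (\ref{Yplus}) and Theorem \ref{tfirst}, with probability tending to one there is no solution when $\al>\al_*$. The converse comes from the following second moment bound. Let $X$ be the number of clusters, so that $\Av X=Y$.

\begin{theorem}\label{tsecond}
Let $\al\in I$ and $\al<\al_*$. For large $N$, with probability at least $1/2$ the graph $G$ satisfies $Y\ge1$ and $\Av X^2\le KY^2$.
\end{theorem}

We first treat the orthogonal pairs, by interpolating between independent and identical signs. Give each pattern an independent uniform time $s_a\in[0,1]$, and let $G^s$ be the graph in which $a$ is shared when $s_a\le s$.

\begin{proposition}\label{porth}
With probability at least $3/4$, we have $W(G^1)\le KY(G)^2$.
\end{proposition}

\begin{pf}
Fix $s$, and add to $G^s$ an independent pattern $a$, either shared or not. Let $P_1$ and $P_2$ be the corresponding probabilities that a given pair of clusters survives. If $G^s$ is good, Lemma \ref{lcav} and the bounds $P_1,P_2\ge c_0$ show that the two resulting values of $\log W$ differ by at most
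$$
C\,|\langle P_1-P_2\rangle_{G^s}|+Ce^{-\ep N}.
$$

Suppose that the positions of $a$ are pairwise unlinked. Then $P_1$ is a function of their states, and $P_2$ is its average over independent reversals of the frozen states. Expanding in these states gives
$$
P_1-P_2=\sum_{j\le k}\chi_1(\om_j)f_j(\om),
$$
where $|f_j|\le K$ and $f_j$ depends only on the weights of $a$ and the other $k-1$ states. Lemma \ref{llink} and Theorem \ref{tcor} yield $\E|\langle P_1-P_2\rangle_{G^s}|\le K/N$, uniformly in $s$.

The function $s\mapsto\log W(G^s)$ changes only at the times $s_a$. By the Mecke formula and Theorem \ref{tgood}, with probability tending to one all the graphs $G^{s_a}\setminus\{a\}$ are good. By the same formula, the sum of the moduli of the jumps, restricted to this event, has expectation at most $\al N\cdot K/N$. We conclude by Markov's inequality, since $W(G^0)\le Y(G)^2$.
\end{pf}

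The other pairs can be handled by counting solutions.

\begin{lemma}\label{lmid}
Let $s=1$, $\al\in I$ and $\al<\al_*$. With probability tending to one,
$$
\sum_{\eta<|m|<1-2\ep}Z_m\le e^{-2\ep N}(Z+Z^2).
$$
\end{lemma}

\begin{pf}
Since $Z_m=Z_{-m}$, take $m=1-2x>0$. Condition on $M=(\al+o(1))N$. By Lemma \ref{lone}(d), there is $x_0>0$, independent of $k$, such that for $\ep\le x\le x_0$,
$$
\E\frac{Z_m}Z\le\exp\big(N\mathcal H(x)-M\nu(x)\big)\le\exp\big(-cN\min(\sqrt x,\sqrt k\,x)\big)\le e^{-3\ep N}.
$$
Here we used $\mathcal H(x)\le x\log(e/x)$ and $\log(e/x)\le10\log k$.

For $\eta<m\le m_0$, inequality (\ref{pairs}) gives $\E[Z_m/Z^2]\le e^{-3\ep N}$. For $m_0\le m\le1-2x_0$, combine the first inequality of (\ref{pairs}) with Lemma \ref{lone}(b) and (\ref{dense}). As $\al<\al_{\rm RS}=\al_\infty+o_k(1)$, we get $\E[Z_m/Z^2]\le e^{-cN}\le e^{-3\ep N}$. Markov's inequality ends the proof.
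\end{pf}

\begin{pf}[Proof of Theorem \ref{tsecond}]
If $C$ is a cluster, so is $-C$. Thus a pair of clusters with $C'\ne\pm C$ is either orthogonal, or contains two solutions with overlap $\eta<|m|<1-2\ep$. Consequently
$$
\Av X^2\le2Y+W(G^1)+\sum_{\eta<|m|<1-2\ep}Z_m .
$$
With probability tending to one, $Z\le e^{\ep N}Y$ by Theorem \ref{tgood}, and $Y\ge1$ by Theorem \ref{tfirst}. Proposition \ref{porth} and Lemma \ref{lmid} give the result.
\end{pf}

To finish we use the sharp threshold theorem for Boolean constraints \cite{CD,Is}, which rests on \cite{Fr}. We need the following case. Take a finite multiset of nonconstant Boolean functions of $k$ variables, whose support is closed under changes of sign of the arguments. Assume that each function can be satisfied with any prescribed values of any two arguments. Apply about $\al N$ uniformly chosen functions to uniformly chosen tuples of distinct variables. Then there is a sequence $\al_N$ such that, for every $\beta>0$, the probability of satisfiability tends to one at load $(1-\beta)\al_N$ and to zero at load $(1+\beta)\al_N$.

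\begin{pf}[Proof of Theorem \ref{main}]
Only (iii) remains. In the Poisson model, the probability that a solution exists tends to zero for $\al>\al_*$. For $\al<\al_*$ it stays bounded below, by Theorem \ref{tsecond} and the inequality $P(X>0\mid G)\ge Y^2/\Av X^2$. By monotonicity, these statements extend to loads outside $I$.

They also hold when the sites of each pattern are distinct. For the second one, delete the patterns with a repeated site. For the first one, condition on the absence of such patterns, an event whose probability is bounded below.

The constraints (\ref{model}) induce a law on a finite set of Boolean functions, invariant under changes of sign. Any two arguments can be prescribed, because $2b\le\kappa\sqrt k$. We may discard the constant function, which only rescales the load. For any $\beta>0$, the remaining probabilities are within a factor $1+\beta$ of rational probabilities with the same support. The two Poisson models can then be included in one another, at the cost of a factor $1+\beta$ in the load. Apply the sharp threshold theorem to the rational model and let $\beta\to0$. It follows that, for every $\al<\al_*$, a solution exists with probability tending to one.

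A Poisson variable of mean $\al N$ equals $(\al+o_P(1))N$. Hence $P(M_N\ge\al N)$ tends to one for $\al<\al_*$ and to zero for $\al>\al_*$.
\end{pf}

\begin{thebibliography}{99}

\bibitem{ALS} E. Abbe, S. Li, A. Sly. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. {\it FOCS} 2021.

\bibitem{ASS} M. Aizenman, R. Sims, S. Starr. Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. {\it Phys. Rev. B} 68 (2003).

\bibitem{Al} D. J. Altschuler. Critical window of the symmetric perceptron. {\it Electron. J. Probab.} 28 (2023).

\bibitem{APZ} B. Aubin, W. Perkins, L. Zdeborov\'a. Storage capacity in symmetric binary perceptrons. {\it J. Phys. A} 52 (2019).

\bibitem{CP} A. Coja-Oghlan, K. Panagiotou. The asymptotic $k$-SAT threshold. {\it Adv. Math.} 288 (2016).

\bibitem{CD} N. Creignou, H. Daud\'e. The SAT--UNSAT transition for random constraint satisfaction problems. {\it Discrete Math.} 309 (2009).

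\bibitem{DSS1} J. Ding, A. Sly, N. Sun. Satisfiability threshold for random regular NAE-SAT. {\it Comm. Math. Phys.} 341 (2016).

\bibitem{DSS2} J. Ding, A. Sly, N. Sun. Proof of the satisfiability conjecture for large $k$. {\it Ann. of Math.} 196 (2022).

\bibitem{DS} J. Ding, N. Sun. Capacity lower bound for the Ising perceptron. {\it STOC} 2019.

\bibitem{FL} S. Franz, M. Leone. Replica bounds for optimization problems and diluted spin systems. {\it J. Stat. Phys.} 111 (2003).

\bibitem{Fr} E. Friedgut. Sharp thresholds of graph properties, and the $k$-SAT problem (with an appendix by J. Bourgain). {\it J. Amer. Math. Soc.} 12 (1999).

\bibitem{Hu} B. Huang. Capacity threshold for the Ising perceptron. arXiv:2404.18902.

\bibitem{Is} G. Istrate. Threshold properties of random Boolean constraint satisfaction problems. {\it Discrete Appl. Math.} 153 (2005).

\bibitem{KM} W. Krauth, M. M\'ezard. Storage capacity of memory networks with binary couplings. {\it J. Physique} 50 (1989).

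\bibitem{LP} G. Last, M. Penrose. {\it Lectures on the Poisson Process.} Cambridge University Press, 2017.

\bibitem{MRT} D. M\'arquez-Carreras, C. Rovira, S. Tindel. A diluted version of the perceptron model. arXiv:math/0603162.

\bibitem{MPZ} M. M\'ezard, G. Parisi, R. Zecchina. Analytic and algorithmic solution of random satisfiability problems. {\it Science} 297 (2002).

\bibitem{OA} OpenAI. The M\'ezard--Parisi formula for diluted spin glasses. Preprint, github.com/openai/math, September 2026.

\bibitem{Pa} D. Panchenko. The M\'ezard--Parisi formula. arXiv:2610.39545.

\bibitem{PT} D. Panchenko, M. Talagrand. Bounds for diluted mean-fields spin glass models. {\it Probab. Theory Related Fields} 130 (2004).

\bibitem{PX} W. Perkins, C. Xu. Frozen 1-RSB structure of the symmetric Ising perceptron. {\it STOC} 2021.

\bibitem{Sh} Y. Shmalo. The storage capacity of the Ising perceptron: verification of the outstanding numerical conditions. arXiv:2607.11010.

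\bibitem{St} C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. {\it Ann. Math. Statist.} 36 (1965).

\bibitem{Ta} M. Talagrand. {\it Spin Glasses: A Challenge for Mathematicians.} Springer, 2003.

\end{thebibliography}

\end{document}
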